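# The limits of zigzagging: protecting a high-value unit against a submarine that observes its route

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high-value unit (HVU) must cross an area of open sea in which a slower submarine is waiting. The submarine observes the HVU exactly and without delay, the HVU observes nothing, and both can turn instantly. We ask how far a random route can reduce the probability that the submarine comes within distance $r$. As $r\to0$, the minimax probability has order $(\log 1/r)^{-N}$, where $N$ is an integer given by an explicit recursion in the speed ratio and the required speed of advance. This holds outside a null set of threshold parameters, where our bounds differ by one factor $\log 1/r$. If the HVU is less than three times as fast as the submarine, then $N=0$, and the submarine can reach the exact position of the HVU with a probability bounded away from zero over all routes. The ratio three is sharp. The upper bound is attained by $N$ nested zigzags with heavy-tailed leg lengths.

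**Keywords**

Anti-submarine warfare, game theory, evasive steering, pursuit and evasion

## 1. Introduction

In a transit operation, an HVU such as a tanker is moved through waters that may contain an enemy submarine. It can be protected by escorts, and it can protect itself by steering unpredictably. The merits of zigzagging were already being debated in 1918 [1]. Course changes spoil the approach of a submarine, but they also reduce the speed of advance.

Laan et al. [2] model the transit as a zero-sum game between an agent and an intruder, extending the static game of Brown et al. [3]. They compare a frigate whose route is known in advance with one whose position is revealed as time passes, and find that randomization helps in the second case. In both of their models, the route of the HVU is fixed and known. Here we apply their sequential approach to the HVU itself, and ask how much protection unpredictability can give to a ship that is being watched.

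We answer this up to constant factors as the attack range $r$ tends to zero, except at threshold speeds. The setting is the open plane, with instantaneous turns and exact observation. A known route is attacked with probability 1, and a hidden route with probability of order $r$. For an observed route the order is $(\log 1/r)^{-N}$, and we determine the integer $N$. In particular, the probability can be driven to zero if the HVU is more than three times as fast as the submarine and has enough time, but never if it is less than three times as fast.

Several related models appear in the literature. Koopman [4] describes the limiting lines of approach, which bound the positions from which a submarine can intercept a ship on a straight course. In the aiming and evasion games of Isaacs [5], surveyed by Washburn [6], a ship maneuvers against a marksman who is handicapped by a fixed time lag. Our intruder has no lag, and is handicapped by its speed instead. In Gal's search game with a mobile hider [7], neither player sees the other, and the encounter rate has order $r$.

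The closest results in spirit concern prediction. Drucker [8] showed that a forecaster who chooses when and how far ahead to predict can estimate a future average of any bounded sequence of length $n$ with mean squared error $O(1/\log n)$. Qiao and Valiant [9] proved that this is optimal. A submarine must do more: it has to refine a prediction through all scales down to $r$, and be able to sail to each refinement. We know of no earlier result that gives the order of the attack probability or the critical speed ratio in this game.

Our proofs use three known ideas. A Lipschitz path is nearly affine at most places and scales [10, 11]; Lemma 3 is an elementary version of this. Passing repeatedly to intervals of higher average speed is a standard device in affine approximation [12], and related variance arguments appear in [8, 9]. Finally, inverse-square step lengths occur in the hunter and rabbit game [13] and in Lévy search [14].

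Section 2 presents the game and the main theorem. Section 3 treats the agent's problem, and Section 4 the intruder's. Section 5 draws consequences, and Section 6 concludes.

## 2. Information about the HVU's route

### 2.1 Model description

The time horizon and the top speed of the HVU are both scaled to 1. The intruder has top speed $u\in(0,1)$, and the required speed of advance is $v\in(0,1)$.

A *route* is a 1-Lipschitz path $X:[0,1]\to\mathbb R^2$ with $X(0)\in\{0\}\times[0,1]$ whose first coordinate at time 1 is at least $v$. The agent receives no information during the game, so its strategy is a probability distribution over routes.

An intruder's strategy is a measurable rule that produces a $u$-Lipschitz path $Y$ from $X$ and from independent private randomness. The start $Y(0)$ may be anywhere, but does not depend on $X$. The restriction of $Y$ to $[0,t]$ depends on $X$ only through its restriction to $[0,t]$.

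An *attack* occurs if $|Y(t)-X(t)|\le r$ for some $t$. We take $0<r\le1/3$ and write
$$K=\log(1/r).$$
The lower and upper values of the game are
$$p_-(r)=\sup_{\text{intruder}}\ \inf_{\text{agent}}\ \Pr(\text{attack})\ \le\ p_+(r)=\inf_{\text{agent}}\ \sup_{\text{intruder}}\ \Pr(\text{attack}).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the speeds, but never on $r$ or on the route.

### 2.2 Known and hidden routes

If the route is known in advance, the intruder waits on it and attacks with probability 1.

If the intruder observes nothing, the value has order $r$. An intruder lying still at a uniform point of the disc of radius 4 about the origin attacks with probability at least $2rv/(16\pi)$. Conversely, let the HVU sail straight across at full speed from a uniform start. The first coordinates of the two players are then within $r$ only during a window of length at most $2r/(1-u)$. Hence the attack probability is at most $2r+2ur/(1-u)$.

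### 2.3 Sequential game

Suppose that the HVU has mean velocity $(w,0)$ with $w>u$. The limiting lines of approach enclose a wedge ahead of it with half-angle $\varphi$, where $\sin\varphi=u/w$. A long leg with velocity $(w,\pm s)$ escapes from every intruder in this wedge when $s\cos\varphi-w\sin\varphi>u$, that is, when $s\cos\varphi>2u$. Such a leg needs a speed greater than
$$F(w)=\sqrt{w^2+\frac{4u^2}{\cos^2\varphi}}=w\sqrt{\frac{w^2+3u^2}{w^2-u^2}}.$$
We have $F(w)^2-9u^2=(w^2-3u^2)^2/(w^2-u^2)$. So $F$ has minimum $3u$ at $w=\sqrt3\,u$, and it increases from there. Define
$$G(w)=F\big(\max(w,\sqrt3\,u)\big),\qquad N(u,v)=\max\{n\ge0:\ G^n(v)<1\},$$
where $G^n$ is the $n$-fold iterate. The function $G$ is continuous and nondecreasing. Also $G(w)^2\ge w^2+4u^2$, so $N$ is finite.

**Theorem 1.** *Let $u,v\in(0,1)$ and $N=N(u,v)$. There are $c,C>0$, depending only on $u$ and $v$, such that the following hold for all $0<r\le1/3$.*

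*(a) $p_+(r)\le CK^{-N}$.*

*(b) If $G^{N+1}(v)>1$, then $p_-(r)\ge cK^{-N}$. In the threshold case $G^{N+1}(v)=1$, we have $p_-(r)\ge cK^{-N-1}$.*

*(c) If $G(v)>1$, the intruder has a strategy that, against every route, achieves $Y(t)=X(t)$ for some $t$ with probability at least $c$.*

The idea is as follows. An intruder inside the wedge is eventually shaken off by a long leg. An intruder outside it succeeds only if a leg of the right length comes at the right time, and there are about $K$ length scales. One zigzag therefore gains a factor $1/K$, at the price of raising the speed from $w$ to $F(w)$. Each leg can carry a finer zigzag, until the speed runs out. Part (b) says that no other way of steering does better.

## 3. Agent's problem

### 3.1 A single zigzag

In this subsection the attack range is 1 and time is unbounded.

**Lemma 1.** *Let $w>u$ and $s>0$ satisfy $F(w)^2<w^2+s^2\le1$. For every sufficiently large $H$ there is a distribution on $[1,2H]$, with density at most 1, that has the following property. Let $X$ consist of legs with independent durations from this distribution and velocities $(w,\pm s)$, with independent fair signs. Let $Y$ be $u$-Lipschitz, and let its position at the start of each leg depend only on earlier legs and on independent randomness. If $|Y(0)-X(0)|\ge H$, then*
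$$\Pr\big(|Y(t)-X(t)|\le1\text{ for some }t\big)\le C/\log H,$$
*where $C$ does not depend on $H$.*

*Proof.* Since $s\cos\varphi>2u$, we can choose $\psi\in(\varphi,\pi/2)$ with $g=s\cos\psi-w\sin\psi-u>0$. Put
$$c_0=\tfrac13 g\cos\psi,\qquad B=\frac1{w-u},\qquad A=\frac{32B}{c_0}.$$
Define the duration $L$ by
$$\Pr(L>t)=\frac1t\Big(1+\frac{\log t}{A}\Big)^{A-1},\qquad 1\le t\le H,$$
and spread the remaining mass uniformly over $[H,2H]$. Differentiation shows that the density lies between 0 and 1.

Let $k(t)=A+\log\min(\max(t,1),H)$ and $m(t)=\mathbb E\min(L,t)$. For $1\le t\le H$ we have $m(t)=(k(t)/A)^A$, and so
$$t\Pr(L>t)=A\,m(t)/k(t).\tag{1}$$
The left side increases on $[0,H]$, and beyond $H$ it is at most twice its value at $H$. Therefore, for all $t\ge1$,
$$\mathbb E\min(L,t)^2=2\int_0^t z\Pr(L>z)\,dz\le 4A\,t\,m(t)/k(t).$$

Let $M(t)$ be the lateral displacement of the HVU. Truncate at $t$ the durations of the legs that start before time $t$. Their sum is at most $2t$, so by Wald's identity their expected number is at most $2t/m(t)$. Up to time $t$, the process $M$ lies between consecutive partial sums of the truncated lateral steps. Kolmogorov's inequality for this stopped martingale gives
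$$\Pr\Big(\max_{t'\le t}|M(t')|\ge z\Big)\le\frac{8At^2}{k(t)z^2}.\tag{2}$$

Write $(x,y)=Y-X$ at the start of a leg. Call the intruder *inside* if $|y|\le x\tan\psi$, and *outside* otherwise.

*Step 1: an intruder outside, at distance $d$, attacks later with probability at most $C/k(d)$.* By symmetry take $y\ge0$. Let $e=(-\sin\varphi,\cos\varphi)$. Then $e\cdot(x,y)\ge g'd$, where $g'=\min(\sin(\psi-\varphi),\sin\varphi)$. Since $w\sin\varphi=u$, after a further time $t$ we have
$$e\cdot(Y-X)\ge g'd-|M(t)|,$$
with $M$ measured from the start of the leg. After time $B(d+1)$ the intruder is more than 1 behind the HVU. For $d\ge2/g'$ the claim thus follows from (2). For smaller $d$ it holds after enlarging $C$.

*Step 2: one leg against an intruder inside.* By symmetry let the velocity be $(w,s)$. The component of $Y-X$ along $(-\sin\psi,\cos\psi)$ starts at most 0 and decreases at rate at least $g$. At time $t$ into the leg, the distance is therefore at least $\max(gt,x-2t)\ge gx/3$. If the intruder is still inside at the end of the leg, with first coordinate $x'$, then
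$$c_0x\le x'\le x,\qquad x-x'\le2L,\qquad L\le Bx.\tag{3}$$

*Step 3: a supermartingale.* Call the intruder *active* if it is inside and $x\ge2/c_0$. By Step 2, an active intruder cannot attack during the next leg. Let $H'=c_0H/B$ and $f(x)=k(\min(x,H'))^{-2}$. We claim that from an active position
$$\mathbb E\big[f(x')\mathbf 1\{\text{still inside}\}\big]\le f(x).\tag{4}$$
If $Bx>H$, then (3) gives $f(x')=f(x)$, and (4) follows. If $Bx\le H$, then (1), (3) and the mean value theorem bound the left side of (4) minus $f(x)$ by
$$\frac{4m(Bx)}{c_0x\,k(c_0x)^3}-f(x)\Pr(L>Bx)\le\frac{4m(Bx)}{c_0x\,k(c_0x)^3}-\frac{A\,m(Bx)}{Bx\,k(Bx)^3}.$$
As $A\ge\log(B/c_0)$, we have $k(Bx)\le2k(c_0x)$. The right side is then at most 0 by the choice of $A$.

*Step 4: conclusion.* If the intruder starts outside, Step 1 proves the lemma. Otherwise, for large $H$, it starts active with $f(x_0)=k(H')^{-2}$. Let $x_i$ be its first coordinate after $i$ legs, and let $\nu$ be the first $i$ at which it is not active. This index is finite, because each leg reduces $x$ by at least $w-u$.

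By (4), $f(x_i)\mathbf 1\{i<\nu\}$ is a nonnegative supermartingale. Its supremum $f^*$ satisfies $\Pr(f^*\ge z^2)\le f(x_0)/z^2$, so $\mathbb E\sqrt{f^*}\le2/k(H')$.

After $\nu$ legs no attack has occurred, and the distance is $d\ge c_0x_{\nu-1}$. The conditional probability of a later attack is at most $C/k(d)$. This is Step 1 if the intruder is outside, and otherwise it holds because $d$ is bounded. Finally, $k(d)\ge k(x_{\nu-1})/2$, so $C/k(d)\le2C\sqrt{f^*}$. Taking expectations proves the lemma. ∎

### 3.2 Nested zigzags

*Proof of Theorem 1(a).* We may assume that $N\ge1$ and that $r$ is small. By continuity, choose speeds with
$$w_0>\max(v,\sqrt3\,u),\qquad w_j>F(w_{j-1})\quad(1\le j\le N),\qquad w_N<1.$$
Put $r_j=r^{8^{j-N}}$, so that $r_j=r_{j-1}^8$ and $r_N=r$.

*The route.* Let $X^0(t)=X(0)+(w_0t,0)$, with $X(0)$ uniform on the starting segment. This is the only leg of level 0.

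To obtain $X^j$ from $X^{j-1}$, fill the time interval of each level-$(j-1)$ leg with a fresh sequence of level-$j$ legs, cutting off the last one. Their durations are $r_jL$, with $L$ from Lemma 1 for $w=w_{j-1}$, $s=(w_j^2-w_{j-1}^2)^{1/2}$ and $H=1/r_{j-1}$. Their velocities are that of the parent leg plus a perpendicular vector of length $s$ and random sign. All paths start at $X(0)$.

Level-$j$ legs have speed $w_j$ and duration at most $2r_{j-1}^7$, and there are at most $C/r_j$ of them. We draw all durations and signs in advance, indexed by the nodes of a tree.

The HVU follows $X^N$. If $|X^N-X^0|$ ever reaches $w_0-v$, it sails with velocity $(1,0)$ from then on. The result is always a route, and $Y$ is a non-anticipating function of $X^N$.

*Failures.* A *failure* occurs at time $t$ if, for some $j$, either

- (F1) $j\ge1$ and $|X^j(t)-X^{j-1}(t)|\ge r_{j-1}^3/2$, or
- (F2) a level-$j$ leg starts at $t$ and $|Y(t)-X^j(t)|\le r_j^3$.

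Let $T$ be the first failure time, with $T=\infty$ if there is none. We claim that $\Pr(T<\infty)\le Cr_0$.

Given $X^{j-1}$ and the level-$j$ durations, the values of $X^j-X^{j-1}$ at the ends of legs form a martingale with total variance at most $2r_{j-1}^7$. So (F1) at level $j$ has probability at most $8r_{j-1}$.

Suppose that (F1) never occurs but (F2) occurs at $t$, and take the smallest such $j$. The case $j=0$ has probability at most $2r_0^3$. If $j\ge1$, then $|Y(t)-X^{j-1}(t)|\le r_{j-1}^3$, so by minimality no level-$(j-1)$ leg starts at $t$. Thus $t$ ends a level-$j$ leg that was not cut off.

Fix the index of such a leg, and condition on all variables except its duration. These determine whether the leg is used. Until it ends, all paths agree with those obtained by giving it the maximal duration. In that comparison $X^j$ has constant velocity of norm $w_j>u$ on the leg, so the times with $|Y-X^j|\le r_j^3$ lie in a fixed interval of length $Cr_j^3$. The duration has density at most $1/r_j$, so the leg ends in this interval with probability at most $Cr_j^2$. Summing over the legs used gives $Cr_j$, which proves the claim.

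*Approaches.* Call a level-$j$ leg *approached* if it contains a time $t<T$ with $|Y(t)-X^j(t)|\le r_j$. Let $Z_j$ count these legs. Then $Z_0\le1$, and we show that
$$\mathbb EZ_j\le(C/K)\,\mathbb EZ_{j-1}.\tag{5}$$

Fix a parent leg of level $j-1$. Condition on all variables except the durations and signs of its level-$j$ children. Let $\sigma$ be its first time with $|Y-X^{j-1}|\le r_{j-1}$. The parent is approached exactly when $\sigma$ exists and $\sigma<T$. This event is determined by the children that have started by time $\sigma$, and no child is approached before $\sigma$.

On this event, either $|Y-X^{j-1}|=r_{j-1}$ at $\sigma$, or the parent starts at $\sigma$. As there has been no failure, in both cases $|Y(\sigma)-X^j(\sigma)|\ge r_{j-1}^3/2$. Until the next child starts, this distance remains at least
$$r_{j-1}^3/2-4r_{j-1}^7\ge r_{j-1}^7=Hr_j.$$

Apply Lemma 1 to the remaining children, with unit of length $r_j$ and with $Y$ frozen after the parent ends. Some child is approached with conditional probability at most $C/\log H\le C/K$.

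During the parent leg, $X^j$ advances at speed $w_{j-1}>u$ in a fixed direction. So all approaches to its children lie in a time window of length $Cr_j$, which meets at most $C$ children. Summing over parents proves (5).

If $T=\infty$, the HVU follows $X^N$ throughout, and an attack implies $Z_N\ge1$. The attack probability is therefore at most $Cr_0+CK^{-N}\le C'K^{-N}$. ∎

## 4. Intruder's problem

The intruder has to deal with every route. It will hold a nearly constant bearing and watch for bends. We show that each significant bend comes with an interval on which the HVU is faster. Reaching that interval costs only a constant factor in probability, unless the speed rises from $w$ to nearly $G(w)$ or more. In that case it costs a factor of order $1/K$.

### 4.1 Velocities and bends

**Lemma 2.** *Let $w_->0$ and $0<\rho<G(w_-)$. There is $\gamma\in(0,u/2]$ with the following property. If $w_-\le|V|\le1$, $|V'|\le\rho$ and $V'\cdot V/|V|\ge|V|-\gamma$, then*
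$$V'=\lambda(V-W_1)+W_2\quad\text{with}\quad\gamma\le\lambda\le1/\gamma,\quad|W_1|,|W_2|\le u-\gamma.$$

*Proof.* First let $V=(w,0)$ with $w\ge w_-$, and $V'=(x,y)$ with $x\ge w$ and $|V'|\le\rho$. We find a representation with $\lambda>0$ and $|W_1|,|W_2|<u$.

If $w\le u$, take $W_2=0$ and $W_1=V-V'/\lambda$ with $\lambda$ large. If $w>u$, the vectors $\lambda(V-W_1)$ fill the open wedge of half-angle $\varphi=\arcsin(u/w)$. The distance from $V'$ to this wedge is $\max(0,|y|\cos\varphi-x\sin\varphi)$. Since $\rho<F(w)$, we have $|y|\cos\varphi<2u$, while $x\sin\varphi\ge u$. So the distance is less than $u$, as required.

If the lemma failed for a sequence $\gamma\to0$, a subsequence of counterexamples would converge to a pair of the kind just treated, up to rotation. Its representation extends to all nearby pairs by a small change in $W_2$. This is a contradiction. ∎

For the rest of this section, $X$ is any 1-Lipschitz path on $[0,1]$, extended to be constant before 0 and after 1. For $I=[t,t']$ write
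$$V(I)=V(t,t')=\frac{X(t')-X(t)}{t'-t},\qquad D(I)=D(t,t')=\min_{Z\text{ affine}}\ \max_I|X-Z|.$$
We call $|V(I)|$ the *speed* of $I$. The quantity $D$ is monotone under inclusion and continuous in the endpoints. The *chord* over $I$ is the affine function that agrees with $X$ at the ends of $I$.

If $I$ is partitioned into intervals $Q$, then
$$\Sigma:=\sum_Q|Q|\,|V(Q)-V(I)|^2=\sum_Q|Q|\big(|V(Q)|^2-|V(I)|^2\big).\tag{6}$$
By the Cauchy–Schwarz inequality, $X$ is within $\sqrt{|I|\Sigma}$ of its chord at every partition point.

**Lemma 3.** *Let $0<\alpha<1$ and $m=\lceil2/\alpha\rceil$.*

*(a) If $D(I)\ge\alpha|I|$ and $I$ is cut into $m$ equal parts $Q$, then the mean of $|V(Q)|^2$ is at least $|V(I)|^2+\alpha^2/4$.*

*(b)* $\displaystyle\int_0^\infty\!\!\int_{\mathbb R}\mathbf 1\{D(t-h,t)\ge\alpha h\}\,dt\,\frac{dh}h\le4\alpha^{-2}\log m.$

*Proof.* The difference between $X$ and its chord is 2-Lipschitz. Hence $D(I)\le\sqrt{|I|\Sigma}+|I|/m$, which gives (a).

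Let $\Phi(h)=\int_{\mathbb R}|V(t-h,t)|^2dt$. Jensen's inequality gives $\Phi\le1$. By (a) and (6), the inner integral in (b) is at most $4\alpha^{-2}(\Phi(h/m)-\Phi(h))$. The integral of this difference against $dh/h$ telescopes to at most $\log m$. ∎

### 4.2 Construction of the strategy

Let $\Delta(z,R)$ be the disc with center $z$ and radius $R$. Let $S(n,w)$ be the following statement.

> There is $c>0$ such that, for each $r\in(0,1/3]$, an intruder who starts uniformly in $\Delta(X(0),3)$ has a strategy that attacks with probability at least $cK^{-n}$ against every path with $|V(0,1)|\ge w$. For $n=0$ the strategy does not depend on $r$.

Such a strategy can be rescaled to any interval $J=[t,t+h]\subset[0,1]$ of speed at least $w$. The intruder must then be uniformly distributed in $\Delta(X(t),3h)$ at time $t$. The same probability bound holds, since $hr\le r$.

**Theorem 2.** *If $w_*>0$ and $G^{n+1}(w_*)>1$, then $S(n,w_*)$ holds.*

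The proof is by induction on $n$, and takes up the rest of this section. By continuity, choose $0<w_-<w_*$ and $0<\rho'<\rho<G(w_-)$ with $G^n(\rho')>1$. If $n\ge1$, then $S(n-1,\rho')$ holds by induction. If $n=0$, then $\rho'>1$, so no interval has speed $\rho'$ or more.

Take $\gamma$ from Lemma 2 and set
$$\delta=10^{-4}\gamma^2,\quad\theta=\frac{\gamma\delta^2}{100},\quad\eta=\min\Big(\frac\theta2,\,w_*-w_-,\,\rho-\rho'\Big),\quad\kappa=\frac\eta8,$$
$$\mu=\gamma\theta\kappa,\quad\varepsilon_1=\frac{\gamma\delta\kappa}{100},\quad\varepsilon=\theta\varepsilon_1=\frac{\mu\delta}{100},\quad\beta=\frac{\varepsilon\gamma}6,\quad\zeta=\frac{\varepsilon_1^2}8.$$
The statement $S(n,w)$ is vacuous for $w>1$. It therefore suffices to fix $w\in[w_*,1]$, assume $S(n,w+\zeta)$, and prove $S(n,w)$. The intruder tosses a fair coin between two plans.

**Waiting plan.** Cut $[0,1]$ into $m=\lceil2/\varepsilon_1\rceil$ equal parts, and choose one uniformly. Lie still until its starting time $t$. If then in $\Delta(X(t),3/m)$, use the strategy for $S(n,w+\zeta)$ on that part.

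If $D(0,1)\ge\varepsilon_1$, Lemma 3(a) gives a part of speed at least $w+\zeta$. The corresponding disc lies in $\Delta(X(0),3)$. So this plan attacks with probability at least $cK^{-n}$. From now on we assume that $D(0,1)<\varepsilon_1$.

**Tracking plan.** This has three stages.

1. *Tracking.* Draw a meeting time $a$ uniformly from $(0,2)$ and a velocity $W$ uniformly from $\Delta(0,u)$. Put $s_j=a(1-2^{-j})$ and
$$P_0=Y(0)+aW,\qquad P_j=2X(s_j)-X(s_{j-1})\quad(j\ge1).$$
Thus $P_j$ is a linear extrapolation to time $a$, available at time $s_j$. Move so that $Y(t)+(a-t)W$ equals $P_0$ on $[0,s_1]$, and passes linearly from $P_{j-1}$ to $P_j$ on $[s_j,s_{j+1}]$. If this ever requires a speed above $u$, lie still from then on.

2. *Breaking off.* Say that the *alarm* is on at time $t<a$ if
$$D\big(t-(a-t)/\beta,\ t\big)\ge\beta(a-t).$$
Using independent randomness, end stage 1 with hazard rate $(\mathbf 1\{\text{alarm}\}+1/K)/(a-t)$. For $n=0$, omit the term $1/K$. An intruder who has not broken off by time $a$ lies still afterwards.

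3. *Restarting.* After breaking off at time $t'$, choose uniformly one of the dyadic intervals $J=[t,t+h]$ contained in $[t',t'+(a-t')/\beta]$ with $h\ge\beta(a-t')$. There are at most $2/\beta^2$ of them. Sail until time $t$ with a constant velocity drawn uniformly from $\Delta(0,u)$. If then in $\Delta(X(t),3h)$, toss a fair coin between the strategies for $S(n,w+\zeta)$ and $S(n-1,\rho')$, and use the chosen one on $J$. For $n=0$, use the first.

Call a pair $(t_0,\tau)$ *steady* if $\kappa/4\le t_0\le1$, $0<\tau\le t_0/10$, and
$$D(t,t_0)\le6\delta(t_0+\tau-t)\quad\text{for all }t\in[0,t_0].\tag{7}$$
Define the *station*
$$E(t_0,\tau,W_*)=2X(t_0)-X(t_0-\tau)-\tau W_*.$$

**Lemma 4.** *Let $(t_0,\tau)$ be steady, $|W_*|\le u-\gamma/2$ and $|a-t_0-\tau|\le\delta\tau$. Given $a$, with probability at least $c$ over $W$ and $Y(0)$, the path of stage 1 satisfies*
$$|Y(t_0)-E(t_0,\tau,W_*)|\le400\delta\tau.$$

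*Proof.* Consider the event that $|W-W_*|\le\delta$ and $|P_0-P_1|\le\delta a$. Given $W$, the second condition places $Y(0)$ in a disc of radius $\delta a\ge\delta\kappa/4$. This disc lies within $(2+\delta)a\le3$ of $X(0)$. So the event has probability at least $c$. Suppose that it occurs.

Put $\tau_j=a-s_j$ and $\tau'=a-t_0$. By (7), $D(t,t_0)\le7\delta(a-t)$ for $t\in[0,t_0]$. The expression
$$P_j-P_{j-1}=2X(s_j)-3X(s_{j-1})+X(s_{j-2})$$
vanishes for affine paths. For $j\ge2$ with $s_j\le t_0$, its norm is thus at most $6D(s_{j-2},t_0)\le168\delta\tau_j$. The interval $[s_j,s_{j+1}]$ has length $\tau_j/2$, so the required speed on it is at most $|W|+336\delta\le u$. On $[0,s_2]$ the speed is at most $|W|+4\delta$. Hence the intruder can follow the prescribed path up to $t_0$.

Take $j$ with $s_j\le t_0<s_{j+1}$. Then $j\ge2$, $\tau_j<2\tau'$ and $t_0-\tau'\ge s_{j-1}$. On $[s_{j-2},t_0]$ the path is within $56\delta\tau'$ of an affine function $Z$. Each of $P_{j-1}$, $P_j$ and $2X(t_0)-X(t_0-\tau')$ is then within $168\delta\tau'$ of $Z(a)$. So $|Y(t_0)-E(t_0,\tau',W)|\le336\delta\tau'$. Replacing $(\tau',W)$ by $(\tau,W_*)$ moves the station by at most $4\delta\tau$. ∎

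### 4.3 Decomposition of the route

The following decomposition is used only in the analysis. The intruder does not need to know it.

Call $Q=[p,q]\subset[0,1]$ *calm* if
$$D(t,q)\le2\delta(p-t)+\varepsilon_1|Q|\quad\text{for all }t\in[0,p].$$
By assumption, $[0,1]$ is calm.

We cut a calm interval into *pieces* from right to left. Start with $b=q$, and continue while $b-p\ge\kappa|Q|$. Let $\ell^*$ be the largest number in $[0,b-p]$ with $D(b-\ell^*,b)\ge\delta\ell^*$, and put
$$\ell=\max\big(\ell^*,\ r\gamma\kappa|Q|/100\big).$$
Since $D(Q)\le\varepsilon_1|Q|$, we have $\ell\le\gamma\kappa|Q|/100\le\gamma(b-p)/100$. Moreover,
$$D(t,b)\le\delta(b-t)+\delta(p-t)_+\le2\delta(b-t)\quad\text{for }0\le t\le b-\ell.\tag{8}$$
For $t\ge p$ this follows from maximality and continuity, and for $t<p$ from calmness.

If $\ell>\ell^*$, the piece is $I=[b-\ell,b]$, and we call it *direct*. Otherwise $D(b-\ell,b)\ge\delta\ell$, and we call the piece *bent*. In that case let $t_A$ be the first time in $[b-2\ell,b]$ with $D(t_A-2\ell,t_A)\ge\varepsilon\ell$. There are two possibilities.

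- If $t_A=b-2\ell$, we call $t_A$ *early* and take $I=[b-\ell,b]$.
- Otherwise $D(t_A-2\ell,t_A)=\varepsilon\ell$, and we take $I=[\min(t_A,b-\ell),b]$.

Now replace $b$ by the left endpoint of $I$ and repeat. The process stops after finitely many steps, leaving less than $\kappa|Q|$ uncovered.

We apply it only to $[0,1]$ and to subintervals of its pieces, so that always $b\ge\kappa/2$. Consequently, a pair with $t_0\in[b-3\ell,b]$ and $0<\tau\le3\ell/\gamma$ is steady as soon as (7) holds.

A dyadic interval $J=[t,t+h]\subset I$ is *reachable from* $t_0\in[b-3\ell,t)$ if $\mu\ell/8\le h\le\gamma(t-t_0)/4$, and there are $\tau\in[\mu\ell,(t-t_0)/\gamma]$ and $|W_*|\le u-\gamma/2$ such that $(t_0,\tau)$ is steady and
$$|E(t_0,\tau,W_*)-X(t)|\le(u-\gamma)(t-t_0).\tag{9}$$

**Lemma 5.** *A bent piece $I$ of speed $w_I\ge w_-$ contains one of the following:*

*(i) a calm interval of length at least $\theta\ell$ and speed at least $w_I+\eta$;*

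*(ii) a dyadic interval of speed at least $w_I+3\eta/4$ that is reachable from $t_A$;*

*(iii) a dyadic interval of speed at least $\rho'$ that is reachable from $b-3\ell$.*

*Proof.* Let $V=V(I)$ and $e=V/w_I$. We split $I$ into consecutive intervals $I_1,I_2,I_3$, some of which may be empty. If $t_A$ is early, put $I_3=I$. Otherwise let $t_B$ be the largest $t\in[t_A,b]$ for which
$$t=t_A,\quad\text{or}\quad|V(t_A,t)|\ge\rho,\quad\text{or}\quad V(t_A,t)\cdot e\le w_I-\gamma,$$
and split $I$ at $t_A$ and $t_B$.

*Step 1: a faster interval exists.* We claim that there is an interval $R$ of length at least $\theta\ell$ such that either

- $R=I_1$ or $R\subset I_3$, and $R$ has speed at least $w_I+\eta$; or
- $R=I_2$, and $R$ has speed at least $\rho$.

Suppose not, and rescale so that $\ell=1$ and $|I|\le2$. For $R=I_1$ and for all $R\subset I_3$,
$$|R|\big(|V(R)|-w_I\big)\le\max(\theta,2\eta)=\theta.\tag{10}$$
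The numbers $|I_k|(V(I_k)\cdot e-w_I)$ sum to zero, so the one for $I_2$ is at least $-2\theta$. If $|I_2|\ge\theta$, its speed is below $\rho$, and hence $V(I_2)\cdot e\le w_I-\gamma$. In either case $|I_2|\le2\theta/\gamma$.

Given $t\in I_2\cup I_3$, refine the partition at $t$. By (6) and (10), $\Sigma\le2(3\theta+2\theta/\gamma)\le10\theta/\gamma$. So $X(t)$ is within $\sqrt{20\theta/\gamma}<\delta/2$ of the chord over $I$. On $I_1$ the path is within $2\varepsilon$ of the chord over $I_1$, whose ends are within $\delta/2$ of the chord over $I$. Thus $D(I)\le\delta/2+2\varepsilon<\delta$. This contradicts the fact that $I$ is bent.

*Step 2: if $R=I_1$, it is calm.* Here $R=[b-\ell,t_A]$. For $t\in[b-2\ell,b-\ell]$ we have $D(t,t_A)\le\varepsilon\ell\le\varepsilon_1|R|$. For $t<b-2\ell$ we have $\ell+(p-t)_+\le b-\ell-t$, so (8) gives $D(t,t_A)\le2\delta(b-\ell-t)$. This proves (i).

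*Step 3: passing to a dyadic interval.* In the other cases, remove an initial part of length $\theta\kappa\ell$ from $R$. Tile the rest, apart from two end fragments, by dyadic intervals of one length $h\in(\mu\ell/8,\mu\ell/4]$. The total length removed is at most $2\theta\kappa\ell\le\eta|R|/4$. Some tile $J=[t,t+h]$ therefore has speed at least $|V(R)|-\eta/4$. This is the speed required in (ii) or (iii).

It remains to prove reachability. By (8), $D(b-6\ell/\gamma,b)\le12\delta\ell/\gamma$. Hence
$$|V(R')-V(R'')|\le48\delta/\gamma\le\gamma/4\tag{11}$$
for all intervals $R',R''\subset[b-6\ell/\gamma,b]$ of length at least $\ell$.

*Step 4: $R=I_2$, or $t_A$ is early.* Take $t_0=b-3\ell$ in the first case and $t_0=t_A$ in the second. Then $t-t_0\ge\ell$. Choose $\tau=t-t_0$ and $W_*=0$. For $t'\le t_0$ we have $b-t'\le3(t-t')$, so (8) implies (7). The left side of (9) is $\tau|V(t_0-\tau,t_0)-V(t_0,t)|$. By (11) this is at most $\gamma\tau/4\le(u-\gamma)\tau$.

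*Step 5: $R\subset I_3$ and $t_A$ is not early.* Take $t_0=t_A$. Then $t-t_0\ge\theta\kappa\ell$, so $h\le\gamma(t-t_0)/4$. Since $t>t_B$, Lemma 2 gives
$$V(t_0,t)=\lambda(V-W_1)+W_2.$$
Put $\tau=\lambda(t-t_0)$. Then $\mu\ell\le\tau\le(t-t_0)/\gamma$, and $\varepsilon\ell\le\delta\tau/100$.

For $t'\in[t_0-2\ell,t_0]$ we have $D(t',t_0)\le\varepsilon\ell\le\delta\tau$. For smaller $t'$, (8) gives $D(t',t_0)\le4\delta(t_0-t')$. So (7) holds.

Let $U=V(t_0-\tau,t_0)$. If $\tau\ge\ell$, then $|U-V|\le\gamma/4$ by (11). If $\tau<\ell$, then $|U-V(t_0-\ell,t_0)|\le4\varepsilon\ell/\tau\le\delta$, and (11) gives $|U-V|\le\gamma/2$. Thus $W_*=W_1+U-V$ has norm at most $u-\gamma/2$. Finally,
$$E(t_0,\tau,W_*)-X(t)=\tau(V-W_1)-(t-t_0)V(t_0,t)=-(t-t_0)W_2,$$
which proves (9). ∎

**Lemma 6.** *There is a finite family of intervals, called targets, with disjoint interiors and total length at least $c$. Each is a direct piece, an interval of type (ii) with speed at least $w+\zeta$, or an interval of type (iii). The piece containing each target has $\log(1/\ell)\le CK$.*

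*Proof.* Let $Q$ be calm with speed at least $w$. Call a piece of $Q$ *fast* if its speed is at least $|V(Q)|-\eta/4$. If the fast pieces have total length $z$, the triangle inequality gives
$$|Q||V(Q)|\le z+|Q|\big(|V(Q)|-\eta/4\big)+\kappa|Q|.$$
So $z\ge\eta|Q|/8$.

Start with $Q=[0,1]$. Keep the fast direct pieces as targets. Apply Lemma 5 to each fast bent piece, whose speed is at least $w_-$. Keep an interval of type (ii) or (iii) as a target, and repeat the procedure inside an interval of type (i). Targets of type (ii) have speed at least $w+\eta/2\ge w+\zeta$.

Each repetition raises the speed of the calm interval by at least $3\eta/4$, so the depth is at most $2/\eta$. Each interval kept or passed on fills at least a fraction $\mu/16$ of its piece. The targets therefore have total length at least $(\eta\mu/128)^{1+2/\eta}$. Each repetition shrinks lengths by a factor no smaller than $r\mu/100$, which gives the last assertion. ∎

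### 4.4 Attack probability

*Completion of the proof of Theorem 2.* Each target comes with a steady pair $(t_0,\tau)$ and a vector $W_*$. For types (ii) and (iii) these are given by reachability. For a direct piece take $t_0=b$, $\tau=\ell$ and $W_*=0$; then (7) follows from (8).

Call the set $\{a:|a-t_0-\tau|\le\delta\tau\}\subset(0,2)$ the *window* of the target. It has length at least $2\delta\mu\ell$, and the target lies within $C\ell$ of its center. So enlarging every window about its center by a fixed factor covers all targets. On the line, this enlarges the measure of their union by at most the same factor. By Lemma 6, the union of the windows thus has measure at least some constant $c_1>0$.

Let
$$\Lambda(a)=\int_0^{\min(a,1)}\mathbf 1\{\text{alarm at }t\}\,\frac{dt}{a-t}.$$
Lemma 3(b), with $\alpha=\beta^2$, gives $\int_0^2\Lambda(a)\,da\le C$. By Markov's inequality there is a constant $\Lambda_0$ such that $\Lambda(a)>\Lambda_0$ only on a set of measure at most $c_1/2$. So with probability at least $c_1/4$, the drawn value $a$ lies in a window and has $\Lambda(a)\le\Lambda_0$. Fix such an $a$ and a corresponding target.

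The total hazard before $t_0$ is at most
$$\Lambda_0+K^{-1}\log\frac a{a-t_0}\le C,$$
by Lemma 6. Together with Lemma 4, this shows that with probability at least $c$ the intruder has not broken off by time $t_0$, and is then within $400\delta\tau$ of the station. Condition on this event.

If the target is a direct piece, then $|Y(b)-X(b)|\le2\ell\le r$, and the attack has occurred.

Otherwise let the target be $J=[t,t+h]$. For $t'\in[t_0,t_0+\delta\tau]$ we have $a-t'\in[\tau/2,2\tau]$. Since $\mu\ell\le\tau\le3\ell/\gamma$, the choice of $\beta$ gives
$$(a-t')/\beta\ge3\ell+\delta\tau,\qquad\beta(a-t')\le\varepsilon\ell\le h.\tag{12}$$
For type (ii) we have $D(t_0-2\ell,t_0)\ge\varepsilon\ell$, so by (12) the alarm is on throughout $[t_0,t_0+\delta\tau]$. The intruder breaks off in this interval with probability at least $c$. Type (iii) occurs only when $n\ge1$, and then this probability is at least $c/K$.

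Suppose that the intruder breaks off at such a time $t'$. By (12), and since $t-t_0\ge\gamma\tau>\delta\tau$, the interval $J$ is among the choices in stage 3. It is chosen with probability at least $\beta^2/2$. By (9), $h\le\gamma(t-t_0)/4$ and $\tau\le(t-t_0)/\gamma$,
$$|Y(t')-X(t)|+3h\le(u-\gamma/4)(t-t_0)+401\delta\tau\le u(t-t').$$
So $Y(t)$ is uniform on a disc of radius at most $3\ell$ that contains $\Delta(X(t),3h)$. It lies in the smaller disc with probability at least $(\mu/8)^2$, and is then uniform on that disc.

For type (ii), the strategy for $S(n,w+\zeta)$ now attacks with probability at least $cK^{-n}$. For type (iii), the strategy for $S(n-1,\rho')$ attacks with probability at least $cK^{-(n-1)}$. In all three cases the overall probability is at least $cK^{-n}$. For $n=0$, neither plan uses $r$. This proves $S(n,w)$, and hence Theorem 2. ∎

*Proof of Theorem 1(b) and (c).* The intruder starts uniformly in $\Delta(0,4)$. With probability $9/16$ it is in $\Delta(X(0),3)$, and it is then uniform there. Every route has $|V(0,1)|\ge v$. Part (b) follows from Theorem 2 with $n=N$, or with $n=N+1$ in the threshold case.

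If $G(v)>1$, one strategy gives $\Pr(\min_t|Y(t)-X(t)|\le r)\ge c$ for every $r$. Letting $r\to0$ proves (c). ∎

## 5. Results

### 5.1 The critical speed ratio

**Corollary 1.**

*(a) If $u>1/3$, then for every $v\in(0,1)$ the intruder can meet the HVU exactly, with a probability bounded away from zero over all routes.*

*(b) If $u<1/3$, let*
$$v_*=\sqrt{\tfrac12\Big(1-3u^2+\sqrt{(1-u^2)(1-9u^2)}\Big)}.$$
*For $v<v_*$ we have $p_+(r)\to0$ as $r\to0$. For $v>v_*$ the conclusion of (a) holds.*

*(c) For fixed $v$, we have $N(u,v)\sim(1-v^2)/(4u^2)$ as $u\to0$.*

*Proof.* Part (a) follows from $G\ge3u$ and Theorem 1(c). In (b), $v_*$ is the larger solution of $F(v)=1$. So $G(v)<1$ below $v_*$ and $G(v)>1$ above it, and Theorem 1 applies. For (c), when $w\ge v\ge\sqrt3\,u$, the increment $G(w)^2-w^2$ lies between $4u^2$ and $4u^2v^2/(v^2-u^2)$. ∎

**Example 1.** Consider an HVU with a top speed of 20 knots that must advance at 12 knots, and a submarine with a top speed of 5 knots. Then $u=0.25$ and $v=0.6$. The iterates of $G$ are approximately $0.814$, $0.969$ and $1.098$. So $N=2$, and the attack probability has order $(\log1/r)^{-2}$. Against a submarine of 7 knots, the probability stays bounded away from zero however small the attack range is.

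Table 1 gives further values. The small instances of Laan et al. [2] use frigates twice as fast as the intruder. An HVU with that speed falls in the first row.

**Table 1.** The exponent $N(u,v)$ is the number of thresholds that exceed $v$.

| Intruder's speed $u$ | Thresholds (rounded) |
|---|---|
| above 1/3 | none |
| 0.30 | 0.757 |
| 0.25 | 0.852, 0.659 |
| 0.20 | 0.912, 0.813, 0.698, 0.550 |

### 5.2 Frigates and helicopters

In [2] and [3], escorts act through detection rates. Suppose that their combined rate is at most a constant $d$ at every place and time, and that the agent learns nothing before a detection. An intruder who ignores the escorts then stays undetected with conditional probability at least $e^{-d}$, whatever paths are sailed. So Theorem 1(b) and (c) also hold for attacks made before detection, with $c$ replaced by $ce^{-d}$. Escorts with bounded detection rates can improve the constant, but not the exponent in these bounds.

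## 6. Conclusions

We have determined how much a random route can protect an HVU from a submarine that observes it. Outside the threshold cases, the attack probability has order $(\log1/r)^{-N(u,v)}$, compared with order $r$ for a hidden route. Surplus speed buys protection in whole steps, and the first step requires a speed ratio of at least three.

The results are asymptotic. The constants in the proofs are far from practical values, and the agent's strategy uses very short legs and instantaneous turns. Three questions remain open. The first is the exact order in the threshold cases, which include $u=1/3$ with $v\le1/\sqrt3$. The second is the effect of a turning radius and of noisy observations. The third is the joint choice of route and escort plan when a visible frigate may reveal the next turn of the HVU.
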